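# Minimax Regret for Adversarial Objectives over Unknown Stochastic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner who repeatedly solves a sequential decision problem driven by $n$ unknown distributions on an arbitrary outcome space. In each of $T$ episodes, the learner sees only the draws that it triggers. The loss is an arbitrary $[0,1]$-valued function of the whole trajectory. It is chosen by an adaptive adversary and disclosed after the episode. We give an algorithm, `Layered-EW`, with expected regret $\widetilde O(\sqrt{nBT})$ against the best history-dependent policy in hindsight, where $B=H\ln A$ for $H$ decisions among $A$ actions. The bound holds for every $T$ and does not involve the outcome space. It is optimal up to logarithmic factors, already for a loss that never changes. The algorithm evaluates each loss only on samples drawn after that loss was chosen, and it updates each part of the decision tree at the pace of the rarest draw leading to it. The result covers stochastic probing with adversarial objectives and adversarial Markov decision processes with non-Markovian losses.

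## 1 Introduction

We study repeated sequential decision problems in which the randomness is stochastic but unknown, while the objective is adversarial. A typical episode consists of inspecting items of random quality, one after another. Its cost is set by prices, by competitors, or by another learning algorithm, all of which may react to the past.

One line of work treats such problems with a fixed objective, under the name of semi-bandit learning for stochastic optimization (Agarwal et al., 2024). The regret bounds obtained there either grow with the support size of the distributions, or require the objective to have some structure, such as monotonicity or simple level sets (Zhuo and Nagarajan, 2026; Hu and Ghuge, 2026; Harada et al., 2026).

A second line of work allows adversarial objectives, in Markov decision processes [MDPs] with finitely many states and additive losses (Even-Dar et al., 2009). Learning each transition law in total variation is enough against any adversary, but costs the square root of its support size (Rosenberg and Mansour, 2019). Recent analyses avoid this cost when the adversary is oblivious (Tiapkin et al., 2025; Li and Tsuchiya, 2026; Levy et al., 2026).

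To our knowledge, the minimax regret has not been determined when the objective is both arbitrary and adversarial. The main obstacle is adaptivity. Suppose that the distributions have no atoms. An adversary who has seen the past samples can then modify the loss on these samples without changing the value of any policy. Evaluating the current loss in an empirical model therefore tells the learner nothing, however much data has been collected.

We show that this obstacle costs only logarithmic factors: *in the worst case, an arbitrary objective chosen anew by an adaptive adversary is no harder than a fixed one.*

**Contributions.** We make three contributions.

1. We introduce `Layered-EW`, which uses no model estimates, confidence sets, exploration bonuses, or importance-weighted losses.
2. We prove that its regret is $\widetilde O(\sqrt{nBT})$ against adaptive adversaries, for all $T$. The distributions may be sampled in any order and repeatedly within an episode.
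3. We give a matching lower bound, and deduce minimax rates for stochastic probing and for MDPs with adversarial trajectory losses.

The opening of Section 4 explains how the proof avoids extra factors in the number of decisions.

**Notation.** We write $[N]=\{1,\dots,N\}$ and let $\|\cdot\|$ be the supremum norm. The symbol $\lesssim$ hides an absolute constant, and $\widetilde O$ also hides logarithmic factors. All maps are assumed to be measurable.

### 1.1 Related work

**Stochastic optimization with semi-bandit feedback.** For monotone problems with $n$ items and supports of size $k$, Agarwal et al. (2024) obtain regret $\widetilde O(n\sqrt{kT}+nk)$. Zhuo and Nagarajan (2026) improve this to $\widetilde O(\sqrt{nkT})$, and to $\widetilde O(\sqrt{nT})$ under strong monotonicity; see also Hu and Ghuge (2026). Harada et al. (2026) reach $O(\sqrt{nkT})$ without monotonicity, and remove $k$ under a level-set condition. If the inputs themselves are adversarial, then linear regret is unavoidable (Gatmiry et al., 2024).

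**Adversarial MDPs.** Running an experts algorithm at every state goes back to Even-Dar et al. (2009). For additive losses and unknown transitions, the optimal dependence on the number of states was obtained with full information by Tiapkin et al. (2025). With bandit feedback it was obtained by Kulkarni et al. (2026), Li and Tsuchiya (2026), Levy et al. (2026), and Zhang (2026). Kulkarni et al. introduce delays on purpose in order to evaluate policies, as we do.

**Tools.** Our update is a soft Bellman backup, as in dynamic policy programming (Azar et al., 2012) and dilated-entropy methods (Hoda et al., 2010). That sampled backups can avoid all dependence on the state space is due to Kearns et al. (2002). Like Zhang et al. (2024) and Tiapkin et al. (2025), we combine optional skipping with the fact that a backward recursion does not involve the samples of earlier stages. Action-dependent delays were studied by van der Hoeven and Cesa-Bianchi (2022).

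## 2 Problem Formulation

There are $n$ *sources*, with unknown laws $\nu_1,\dots,\nu_n$ on a standard Borel space $\mathcal X$. The problem is a known tree whose nodes are histories. Each node is of one of three kinds.

- A *decision node* $u$ has a finite nonempty action set $\mathcal A(u)$ and children $ua$, for $a\in\mathcal A(u)$.
- A *chance node* $v$ has a source $i(v)\in[n]$ and children $vx$, for $x\in\mathcal X$. The outcome $x$ is a fresh draw from $\nu_{i(v)}$.
- A *leaf* ends the episode. We identify it with the path that leads to it.

We assume that every path $\omega$ has at most $m$ non-leaf nodes, and that for some $B\geq1$,
$$
\sum_{\text{decision nodes }u\text{ on }\omega}\ln|\mathcal A(u)|\leq B .
$$
The root $o$ is a decision node, possibly with a single action. A policy $\pi$ assigns a distribution $\pi(\cdot\mid u)$ on $\mathcal A(u)$ to each decision node. It induces a law $P^\pi$ on paths, and we write $\ell(\pi)=\int\ell\,dP^\pi$.

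The horizon $T$ is known. In episode $t=1,\dots,T$:

1. The adversary chooses a loss function $\ell_t$ from paths to $[0,1]$. It knows the laws $\nu_i$, the learner's algorithm, and all earlier paths.
2. The learner, without seeing $\ell_t$, runs a policy $\widetilde\pi_t$ and observes the resulting path.
3. The function $\ell_t$ is revealed.

The regret is
$$
R_T=\sum_{t=1}^T\ell_t(\widetilde\pi_t)-\inf_\pi\sum_{t=1}^T\ell_t(\pi).
$$
We bound $\mathbb E[R_T]$. The infimum is inside the expectation, so the comparator may depend on the whole run.

**Two examples.** In *stochastic probing*, the sources are $n$ items. The learner adaptively probes at most $p$ of them, subject to any known rule on what may be probed next. Here $B\lesssim p\ln(n+1)$.

In an *episodic MDP* with $S$ states, $A\geq2$ actions and $H$ stages, we have $B\lesssim H\ln A$. There are $n=SA$ sources if the transitions do not depend on the stage, and $n=SAH$ otherwise.

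**Additional notation.** For a chance node $v$, we write $\nu_vf=\int f(vx)\,\nu_{i(v)}(dx)$. The *label* of $v$ is $\sigma(v)=(i,j)$ if $v$ is the $j$-th chance node with source $i$ on the path from the root to $v$. There are at most $nm$ labels. No label occurs twice on a path, and a path that contains $(i,j)$ also contains $(i,j')$ for all $j'<j$.

## 3 Algorithm and Main Result

We describe the algorithm, and then state its guarantee together with a lower bound.

### 3.1 Algorithm `Layered-EW`

Set
$$
\iota=\ln(8nmT^2),\qquad \kappa=\lceil600\,\iota\rceil,\qquad L=2^J,\qquad \eta=\frac1{16\,\iota JL},
$$
where $L$ is the largest power of two not exceeding $\sqrt{nT/(B\iota)}$. We assume that this square root lies in $[2,T]$, since otherwise the bound of Theorem 2 exceeds $T$. Thus $L\leq T$ and $1\leq J\leq\iota$.

The episodes are grouped into *windows* of length $L$. In the analysis, the last window is completed by episodes with zero loss. The algorithm maintains an *internal policy*, which is initially uniform. This policy is the only thing carried from one window to the next.

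We describe one window, whose episodes we number $t=1,\dots,L$. The internal policy at the start of episode $t$ is denoted by $\pi_t$.

**Layers.** The *level* of a label is the smallest $r\in[J-1]$ such that the label occurs in at least $\kappa$ of the first $2^r$ episodes. If there is no such $r$, the level is $J$. The level of a non-leaf node is the largest level of a label on the path from the root to that node, inclusive. It is $0$ if there is no such label. *Layer* $r$ is the set of non-leaf nodes of level $r$.

Levels are nondecreasing along a path, so a path meets each layer in a contiguous segment, if at all. The first node of this segment is an *entry* of the layer, and the node just after the segment is an *exit*. An exit is either a leaf or an entry of a higher layer. The entry of layer $0$ is the root.

Layer $r$ and its exits are known after episode $2^r$. This layer operates on the blocks
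$$
I_{r,b}=\{(b-1)2^r+1,\dots,b2^r\},\qquad b=1,\dots,L/2^r .
$$

**Updates.** Layers communicate through a signal $g_t$, defined on leaves and entries. On leaves, $g_t=\ell_t$. On entries, it is given by (3) below.

For $r<J$ and $2\leq b\leq L/2^r$, *update $(r,b)$* takes place at the end of $I_{r,b}$. For each label $\sigma$ of level at most $r$, let $X_\sigma$ and $X'_\sigma$ be the first two outcomes observed at nodes with label $\sigma$ during $I_{r,b}$. Let $\pi$ be the current internal policy. Define $V=V_{r,b}$ on layer $r$ and its exits by the backward recursion
$$
\begin{aligned}
V(z)&=\sum_{t\in I_{r,b-1}}g_t(z)&&\text{at exits }z,\\
e^{-\eta V(u)}&=\sum_{a}\pi(a\mid u)\,e^{-\eta V(ua)}&&\text{at decision nodes }u,\\
e^{-\eta V(v)}&=\tfrac12\Big(e^{-\eta V(vX_{\sigma(v)})}+e^{-\eta V(vX'_{\sigma(v)})}\Big)&&\text{at chance nodes }v.
\end{aligned}\tag{1}
$$
Then, at every decision node of layer $r$, set
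$$
\pi(a\mid u)\leftarrow\pi(a\mid u)\,e^{\eta(V(u)-V(ua))}.\tag{2}
$$
The value computed at an entry $z$ of layer $r$ is released evenly over the next block:
$$
g_t(z)=2^{-r}\,V_{r,b}(z)\qquad\text{for }t\in I_{r,b+1}.\tag{3}
$$
Before any such release, $g_t(z)=0$. Whatever has not been released or consumed by the end of the window is discarded.

If a required sample $X_\sigma$ or $X'_\sigma$ is missing, we say that a *shortage* occurs. The algorithm then plays arbitrarily for the rest of the run.

**Playing rule.** For a node $z$, let
$$
\Lambda_t(z)=\sum\ln\frac{\pi_t(a\mid u)}{\pi_1(a\mid u)},
$$
where the sum runs over the decisions $(u,a)$ taken on the way to $z$. The played policy $\widetilde\pi_t$ follows $\pi_t$ until it first reaches a node with $|\Lambda_t|>1$, and follows $\pi_1$ from there on. We write $P=P^{\pi_1}$.

**Fact 1.** *(i) We have $g_t\in[0,1]$ and $V_{r,b}\in[0,2^r]$.*

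*(ii) The density of $P^{\widetilde\pi_t}$ with respect to $P$ lies in $[e^{-2},e^2]$. It equals $e^{\Lambda_t(\omega)}$ if $|\Lambda_t|\leq1$ all along $\omega$.*

*(iii) Apart from the samples $X_\sigma,X'_\sigma$, everything in (1) is determined before block $I_{r,b}$ begins.*

*Proof.* Each step of (1) returns a value between the smallest and the largest of its inputs, so (i) follows by induction. Within a window, each $\ln\pi(a\mid u)$ therefore moves by at most $(L/2^r)\,\eta2^r\leq1$. Hence $|\Lambda_t|\leq2$ at the node where the played policy switches, which gives (ii). For (iii), note that $b\geq2$, that the exit values come from block $b-1$, and that the policy on layer $r$ is constant during $I_{r,b}$. ∎

**Summary.** Layer $r$ collects signals during one block, evaluates them on samples from the next block, and passes the result toward the root during the block after that. The tree may be infinite, but $\pi_t(\cdot\mid u)$ is given by a finite recursion over actions and observed outcomes. It only has to be computed at the nodes that are visited.

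### 3.2 Main Result

**Theorem 2 (Main theorem).** *For every problem of Section 2, all laws $\nu_1,\dots,\nu_n$, every adaptive adversary and every $T\geq1$, `Layered-EW` satisfies*
$$
\mathbb E[R_T]\lesssim\sqrt{nBT}\;\big(\ln(8nmT^2)\big)^{5/2}.
$$

*Proof.* The decomposition at the start of Section 4, together with Lemmas 8, 9 and 10, gives
$$
\mathbb E[R_T]\lesssim1+n\iota^2T/L+\iota^3BL .
$$
It remains to substitute the value of $L$. ∎

The next result, proved in Appendix D, uses a loss that is fixed and known in advance.

**Theorem 3 (Lower bound).** *Let $n\geq8$, $d\geq64$ and $T\geq1$ be integers. There are a problem with $n$ sources, $|\mathcal X|=2d$ and $B=\ln n+d/8$, and a single loss function, such that every learner satisfies*
$$
\mathbb E[R_T]\geq\tfrac1{16}\min\big\{T,\sqrt{ndT/128}\big\}
$$
*for some choice of the laws.*

Taking $d=\lfloor4B\rfloor$ shows that the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{nBT}\})$ whenever $n\geq8$ and $B\geq\max\{16,2\ln n\}$. The rate is the same for fixed, oblivious and adaptive losses.

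**Corollary 4.** *Against adaptive adversaries with arbitrary trajectory losses in $[0,1]$, `Layered-EW` has the following expected regret.*

| Problem | Regret | Optimal up to logarithms when |
|---|---|---|
| Probing at most $p$ of $n$ items | $\widetilde O(\sqrt{npT})$ | $130\leq p\leq n$ and $T\geq np$ |
| MDP, stage-independent transitions | $\widetilde O(\sqrt{HSAT})$ | $\max\{512,4\log_2S\}\leq H\leq S$ and $T\geq HSA$ |
| MDP, stage-dependent transitions | $\widetilde O(H\sqrt{SAT})$ | $\max\{512,4\log_2S\}\leq H\leq S$ and $T\geq H^2SA$ |

The upper bounds are instances of Theorem 2. The lower bounds are derived in Appendix D.

**Comparison to Harada et al. (2026).** For a fixed objective without structure, their bound is $O(\sqrt{nkT})$, which is vacuous for continuous inputs. Ours replaces the support size $k$ by the number $p$ of probes, and lets the objective change adversarially. Their bound remains better for a fixed objective with $k\ll p$.

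**Comparison to results on MDPs.** For a fixed non-Markovian reward and stage-independent transitions, the cost of unknown transitions in Chatterji et al. (2021) includes a term $\widetilde O(H\sqrt{(H+S)SAT})$. They also learn a parametric reward, which we do not.

For additive losses in $[0,H]$ and stage-dependent transitions, Corollary 4 gives $\widetilde O(H^2\sqrt{SAT})$ in expectation, for all $T$. This improves on the $\widetilde O(H^2S\sqrt{AT})$ of Rosenberg and Mansour (2019). It also improves on the $\widetilde O(H^{7/2}\sqrt{SAT})$ that Tiapkin et al. (2025) prove for oblivious adversaries. In this additive case, Li and Tsuchiya (2026) have a leading term smaller than ours by a factor $\sqrt H$, even with bandit feedback. Their result is for oblivious adversaries and has an additive term polynomial in $S$, $A$ and $H$.

## 4 Proof of Theorem 2

We analyze an idealized run in which each missing sample is supplied, at the end of its block, by an independent draw from the correct law. The real and idealized runs coincide unless a shortage occurs. By Lemma 5(ii) below, their expected regrets differ by at most $1$.

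Let $\rho_t(z)=\exp(\min\{1,\Lambda_t(z)\})$, which lies in $[0,e]$. We write $R_T=\mathbf{(A)}+\mathbf{(B)}+\mathbf{(C)}$, where
$$
\begin{aligned}
\mathbf{(A)}&=\sum_t\Big(\ell_t(\widetilde\pi_t)-\int\rho_t\ell_t\,dP\Big),\\
\mathbf{(B)}&=\sum_t\Big(\int\rho_t\ell_t\,dP-g_t(o)\Big),\\
\mathbf{(C)}&=\sum_tg_t(o)-\inf_\pi\sum_t\ell_t(\pi).
\end{aligned}
$$
The sums run over all episodes, and $P$ and $\rho_t$ refer to the window containing the episode. There are at most $2T/L$ windows.

**Outline of the argument.** Term $\mathbf{(C)}$ compares the signal that reaches the root with the best policy. Adaptivity does no harm here, because each backup uses samples drawn after all its other inputs were fixed. This is why the policy below a rare label must stay frozen while samples of that label are awaited.

Term $\mathbf{(B)}$ is the price of waiting. Layer $r$ delays its signal by about $2^r$ episodes, but only a fraction of about $n/2^r$ of the paths meet it. These effects cancel if path probabilities change at a relative speed of about $\eta$ per episode.

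Bounding this speed node by node would lose a factor equal to the number of decisions. We instead split the change of log-probability along a path into a drift and a noise. The drift is built from the increments of a bounded submartingale, so its tails are exponential at a scale that does not depend on the depth. The noise may have heavier tails, but a second-moment bound suffices for it.

Term $\mathbf{(A)}$ is the price of the playing rule, which guarantees a steady supply of samples.

### 4.1 Additional Technical Concepts

We state three lemmas, which are proved in Appendices A, B and C.

**Fresh samples.** Within a window, let $\omega\sim P$ be a *ghost path*, independent of the run given the start of the window. We write $\mathbf P$ and $\mathbf E$ for probabilities and expectations over both the run and $\omega$. Let $E_r$ be the event that $\omega$ meets layer $r$. On $E_r$, we denote its entry and exit by $\mathrm{in}_r$ and $\mathrm{out}_r$.

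**Lemma 5.** *(i) Given the past at the start of $I_{r,b}$, the samples of update $(r,b)$ are independent, and each has the law of its source.*

*(ii) The probability that a shortage ever occurs is at most $1/(2T)$.*

*(iii) In every window, $\mathbf P(E_r)\lesssim n\iota\,2^{-r}$ for $0\leq r\leq J$.*

**The effect of one update.** Fix an update $(r,b)$ and condition on the past at the start of $I_{r,b}$. Let $\mathbb E_X$ denote the expectation over its samples, and let $\pi$ be the policy on layer $r$ before the update. Set $U=\eta V_{r,b}$ and $\varepsilon=\eta2^r\leq1$, so that $U\in[0,\varepsilon]$. At a decision node of the layer, define
$$
\beta(u,a)=\sum_{a'}\pi(a'\mid u)U(ua')-U(ua),\qquad
\gamma(u)=\sum_{a'}\pi(a'\mid u)U(ua')-U(u).
$$
Jensen's inequality gives $\gamma\geq0$, and (2) adds $\beta(u,a)-\gamma(u)$ to $\ln\pi(a\mid u)$.

Given a path, let $M\in\mathbb R^m$ be the vector whose $h$-th coordinate is the sum of $\beta$ over the layer-$r$ decisions among the first $h$ nodes. Let $\overline M=\mathbb E_XM$, and let $\Gamma$ be the sum of $\gamma$ over all layer-$r$ decisions of the path.

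For a fixed entry $\mathrm{in}$, the symbols $\mathbb P_\pi$ and $\mathbb E_\pi$ refer to a path that is independent of the samples. It starts at $\mathrm{in}$, follows $\pi$ and the true laws, and stops at an exit $\mathrm{out}$.

**Lemma 6.** *For every entry of layer $r$:*

*(a) $\mathbb E_\pi U(\mathrm{out})\leq\mathbb E_XU(\mathrm{in})+\varepsilon^2/8$;*

*(b) $\mathbb E_\pi\mathbb E_X\Gamma\leq\varepsilon^2/8$;*

*(c) $\mathbb E_\pi\mathbb E_X\|M-\overline M\|^2\leq4\varepsilon^2$;*

*(d) $\mathbb P_\pi\big(\|\overline M\|>8\iota\varepsilon\big)\leq3e^{-\iota}$.*

*Moreover, for every fixed path, with the sum running over its chance nodes in layer $r$:*

*(e) $\mathbb E_X\exp\big(\frac1{12}\sum_v(U(v)-\nu_vU)\big)\leq1$.*

**Stability within a window.** Summing the effects of the updates gives the following result.

**Lemma 7.** *In every window there is an event $\mathcal G$, with $\mathbf P(\mathcal G^c)\lesssim n\iota/L$, on which $|\Lambda_t(z)|\leq1$ for all $t\in[L]$ and all nodes $z$ of the ghost path. Moreover, if $t$ and $t'$ lie in a union of three consecutive blocks of layer $r$, then*
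$$
\mathbf E\big[\mathbb 1_{E_r}\,|\rho_t(z)-\rho_{t'}(z)|\big]\lesssim\frac{n\iota}L\qquad\text{for }z\in\{\mathrm{in}_r,\mathrm{out}_r\}.\tag{4}
$$

### 4.2 Term (A): Playing Rule

**Lemma 8.** $\mathbb E[\mathbf{(A)}]\lesssim n\iota\,T/L$.

*Proof.* By Fact 1(ii), the density of $P^{\widetilde\pi_t}$ at the ghost path equals $\rho_t(\omega)$ on $\mathcal G$, and it is at most $e^2$ otherwise. Each episode thus contributes at most $e^2\,\mathbf P(\mathcal G^c)\lesssim n\iota/L$. ∎

### 4.3 Term (B): Passage through the Layers

**Lemma 9.** $\mathbb E[\mathbf{(B)}]\lesssim n\iota^2\,T/L$.

*Proof.* Fix a window. Along the ghost path, the exit of one layer is the entry of the next layer met. The first entry is $o$, where $\rho_t=1$, and the last exit is the leaf. Therefore
$$
\rho_t(\omega)\ell_t(\omega)-g_t(o)=\sum_{r=0}^J\mathbb 1_{E_r}\big[\rho_t(\mathrm{out}_r)g_t(\mathrm{out}_r)-\rho_t(\mathrm{in}_r)g_t(\mathrm{in}_r)\big].
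$$
Since $J\leq\iota$, it suffices to show that the $r$-th term, summed over $t\in[L]$, has expectation $\lesssim n\iota$.

Let $K=2^r$. For $2\leq b\leq L/K-1$, pair the exit terms of block $b-1$ with the entry terms of block $b+1$. The unpaired entry terms vanish. The unpaired exit terms belong to at most two blocks, so they contribute at most $2eK\,\mathbf P(E_r)\lesssim n\iota$, by Lemma 5(iii).

Consider the pair with index $b$, and let $\tau$ be the first episode of $I_{r,b}$. By (4), replacing each $\rho_t$ in the pair by $\rho_\tau$ changes the expectation by $\lesssim Kn\iota/L$. By (1) and (3), what remains is
$$
\mathbf E\Big[\mathbb 1_{E_r}\big(\rho_\tau(\mathrm{out}_r)V_{r,b}(\mathrm{out}_r)-\rho_\tau(\mathrm{in}_r)V_{r,b}(\mathrm{in}_r)\big)\Big].\tag{5}
$$
On $\mathcal G$, we have
$$
\rho_\tau(\mathrm{out}_r)=\rho_\tau(\mathrm{in}_r)\,e^{\Lambda_\tau(\mathrm{out}_r)-\Lambda_\tau(\mathrm{in}_r)}.
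$$
The last factor is the likelihood ratio of the layer-$r$ segment under $\pi_\tau$ with respect to $\pi_1$. Furthermore, $\rho_\tau$, the layer and the exit values are determined before $I_{r,b}$ begins. Hence (5) is at most
$$
eK\,\mathbf P(\mathcal G^c)+\mathbf E\Big[\mathbb 1_{E_r}\,\rho_\tau(\mathrm{in}_r)\big(\mathbb E_\pi V_{r,b}(\mathrm{out})-\mathbb E_XV_{r,b}(\mathrm{in}_r)\big)\Big].
$$
By Lemma 6(a), this is at most
$$
eK\,\mathbf P(\mathcal G^c)+\tfrac e8\,\eta K^2\,\mathbf P(E_r)\lesssim Kn\iota/L,
$$
where we used Lemma 7, Lemma 5(iii) and $\eta\leq1/L$. There are at most $L/K$ pairs, which concludes the proof. ∎

### 4.4 Term (C): Comparison with the Best Policy

**Lemma 10.** $\mathbb E[\mathbf{(C)}]\leq(1+12J)B/\eta\lesssim\iota^3BL$.

*Proof.* For a non-leaf node $z$, let $W(z)$ be the sum of $V(z)$ over all windows and over all updates of the layer containing $z$ in each window. For a leaf, let $W=\sum_t\ell_t$. For $z\neq o$, let $W^-(z)$ be the sum of the values $V(z)$ used in the updates of the layer containing the *parent* of $z$.

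In a window where $z$ and its parent share a layer, the two sums receive the same terms. In any other window, $z$ is an exit of its parent's layer. Its signals are nonnegative, each is consumed at most once, and their total is at most the increase of $W(z)$ in that window. Therefore $W^-\leq W$. Similarly, $\sum_tg_t(o)\leq W(o)$.

At a decision node $u$, by (2), the final internal policy gives the action $a$ probability $|\mathcal A(u)|^{-1}e^{\eta(W(u)-W^-(ua))}$. This is at most $1$, so
$$
W(u)\leq W(ua)+\eta^{-1}\ln|\mathcal A(u)|\qquad\text{for all }a\in\mathcal A(u).
$$
At a chance node $v$, summing over the updates of the layers containing $v$,
$$
W(v)=\nu_vW^-+\sum\big(V(v)-\nu_vV\big)\leq\nu_vW+\sum\big(V(v)-\nu_vV\big).
$$
For a path $\omega$ and $r<J$, let $\zeta_r(\omega)$ be the sum of $V(v)-\nu_vV$ over all windows, all updates of layer $r$, and all chance nodes $v$ of $\omega$ in that layer. Integrating the last two displays along a path drawn from $P^\pi$ gives, simultaneously for all policies $\pi$,
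$$
W(o)\leq\sum_t\ell_t(\pi)+\frac B\eta+\sum_{r<J}\int\zeta_r\,dP^\pi.\tag{6}
$$

Let $P^0$ be the law of the path under the uniform policy. Since $dP^\pi/dP^0\leq e^B$, Jensen's inequality gives
$$
\frac\eta{12}\int\zeta_r\,dP^\pi\leq B+\ln\int e^{\eta\zeta_r/12}\,dP^0 .\tag{7}
$$
The right-hand side does not depend on $\pi$.

For fixed $r$, the updates draw their samples from disjoint successive blocks. Lemma 6(e) and the tower rule thus give $\mathbb E\,e^{\eta\zeta_r(\omega)/12}\leq1$ for each fixed $\omega$. By Fubini's theorem and Jensen's inequality, the logarithm in (7) has nonpositive expectation. Substituting (7) into (6) proves the lemma. ∎

## 5 Conclusion and Limitations

We determined, up to logarithmic factors, the minimax regret of sequential decision problems with unknown stochastic inputs and adversarial objectives. It is $\sqrt{nBT}$, and the upper bound holds for any outcome space and against adaptive adversaries.

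**Limitations.** The running time of `Layered-EW` is exponential in the depth of the tree in general. Unlike the reduction of Agarwal et al. (2024), it cannot exploit an offline approximation algorithm. Our bound holds in expectation, and we have not optimized its constants or logarithmic factors. It is optimal over the whole class of problems, but structured losses, such as additive or strongly monotone ones, can admit smaller regret. Finally, the loss function must be revealed after each episode.

## Appendix A. Fresh Samples

We prove Lemma 5.

**Part (i).** This is optional skipping (Doob, 1953). View the required samples as slots, each of which is filled exactly once. Which slot a draw will fill, if any, is known before the draw is made. The draw has the law of its source given the past.

Attach a bounded test function to each slot. Multiply the realized values of the test functions on the filled slots by their means on the unfilled slots. This product is a martingale along the successive draws. Equating its initial value with its final expectation shows that the joint law is the product law.

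**Part (ii).** Condition on the start of a window, and let $q_\sigma$ be the $P$-probability that a path contains the label $\sigma$. By Fact 1(ii), in each episode $\sigma$ occurs with conditional probability between $e^{-2}q_\sigma$ and $e^2q_\sigma$.

Layer $0$ needs no samples. Fix a label $\sigma$ and a block of length $K=2^r$, with $1\leq r<J$. There are two cases.

- If $q_\sigma K\leq\kappa/(2e^3)$, then $\sigma$ has level at most $r$ with probability at most
$$
\binom K\kappa(e^2q_\sigma)^\kappa\leq(e^3q_\sigma K/\kappa)^\kappa\leq2^{-\kappa}\leq e^{-\iota}.
$$
- Otherwise, the probability that $\sigma$ is absent from one of the two halves of the block is at most
$$
2\exp(-e^{-2}q_\sigma K/2)\leq2\exp\big(-\kappa/(4e^5)\big)\leq2e^{-\iota}.
$$

The run contains at most $2T$ such blocks, and there are at most $nm$ labels. A union bound gives a shortage probability of at most $4Tnm\,e^{-\iota}=1/(2T)$.

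**Part (iii).** The case $r=0$ is trivial. For $r\geq1$, call $\sigma$ *heavy* if $q_\sigma2^{r-1}\geq2e^2\kappa$, and *light* otherwise.

The number of occurrences of a heavy label in the first $2^{r-1}$ episodes stochastically dominates a binomial variable of mean at least $2\kappa$. By Chernoff's bound, this label has level at least $r$ with probability at most $e^{-\kappa/4}\leq e^{-\iota}$.

A path containing a light label of source $i$ contains the light label $(i,j)$ with the smallest $j$. This has $P$-probability at most $4e^2\kappa2^{-r}$.

A path that meets layer $r$ contains a label of level $r$. Therefore
$$
\mathbf P(E_r)\leq nm\,e^{-\iota}+4e^2\kappa n\,2^{-r}\lesssim n\iota\,2^{-r},
$$
because $nm\,e^{-\iota}\leq1/T\leq2^{-r}$. ∎

## Appendix B. The Effect of One Update

We prove Lemma 6. Let $v$ be a chance node of the layer, with label $\sigma$. No strict descendant of $v$ has this label, so the function $x\mapsto U(vx)$ does not depend on $X_\sigma$ or $X'_\sigma$. By Lemma 5(i), for every bounded $\phi$,
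$$
\mathbb E_X\,\phi\big(U(vX_\sigma)\big)=\mathbb E_X\,\phi\big(U(vX'_\sigma)\big)=\nu_v\big[\mathbb E_X\,\phi(U)\big].\tag{8}
$$
Also, $0\leq U(v)\leq\frac12\big(U(vX_\sigma)+U(vX'_\sigma)\big)$ by convexity. With $\overline U=\mathbb E_XU$, it follows that
$$
\overline U(v)\leq\nu_v\overline U\qquad\text{and}\qquad\mathbb E_X\big[U(v)^2\big]\leq\nu_v\big[\mathbb E_XU^2\big].\tag{9}
$$

**Part (a).** By (1) and (8), $\mathbb E_Xe^{-U}$ is a martingale along the path under $\mathbb P_\pi$. The exit values do not depend on the samples. Jensen's inequality and Hoeffding's lemma give
$$
\overline U(\mathrm{in})\geq-\ln\mathbb E_Xe^{-U(\mathrm{in})}=-\ln\mathbb E_\pi e^{-U(\mathrm{out})}\geq\mathbb E_\pi U(\mathrm{out})-\varepsilon^2/8 .
$$

**Part (b).** The expected increment of $\overline U$ along the path equals $\mathbb E_X\gamma(u)$ at a decision node. By (9), it is nonnegative at a chance node. Hence $\mathbb E_\pi\mathbb E_X\Gamma\leq\mathbb E_\pi U(\mathrm{out})-\overline U(\mathrm{in})$, and part (a) applies.

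**Part (c).** At a decision node, $0\leq U(u)\leq\sum_a\pi(a\mid u)U(ua)$. Therefore
$$
\sum_a\pi(a\mid u)\,U(ua)^2-U(u)^2\geq\sum_a\pi(a\mid u)\,\beta(u,a)^2 .
$$
Telescoping $\mathbb E_XU^2$ along the path and using (9) gives $\mathbb E_\pi\mathbb E_X\sum\beta^2\leq\varepsilon^2$.

For fixed samples, the coordinates of $M-\overline M$ form a martingale under $\mathbb P_\pi$, with increments $\beta-\mathbb E_X\beta$. The claim follows from Doob's $L^2$ inequality and $\mathbb E_X(\beta-\mathbb E_X\beta)^2\leq\mathbb E_X\beta^2$.

**Part (d).** Let $y=\overline U/\varepsilon\in[0,1]$, and let $y_h$ be its value at the node reached after $h$ steps. We claim that, from the entry to the exit and for either sign,
$$
\Psi_h=\exp\Big(\pm\frac{\overline M_h}{8\varepsilon}-\frac{y_h^2}{16}\Big)
$$
is a supermartingale under $\mathbb P_\pi$.

At a chance node, this follows from (9), because $y\mapsto e^{-y^2/16}$ is concave and decreasing on $[0,1]$.

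At a decision node $u$, set $\bar y=\sum_{a'}\pi(a'\mid u)y(ua')$, so that $\bar y\geq y(u)$. Set $w=\bar y-y(ua)$. Then $w=\mathbb E_X\beta(u,a)/\varepsilon$ lies in $[-1,1]$ and has mean zero under $a\sim\pi(\cdot\mid u)$. Moreover,
$$
y(ua)^2-y(u)^2\geq w^2-2\bar yw .
$$
Let $c=(\bar y\pm1)/8$, so that $|c|\leq1/4$. In this step, $\Psi$ is multiplied by at most
$$
e^{cw-w^2/16}\leq e^{cw-c^2w^2}\leq1+cw,
$$
which has mean $1$. This proves the claim.

The process $\Psi$ starts from a value at most $1$, and it exceeds $e^{\iota-1/16}$ whenever $\pm\overline M_h>8\iota\varepsilon$. Ville's inequality, applied for both signs, gives the bound $2e^{1/16}e^{-\iota}\leq3e^{-\iota}$.

**Part (e).** Let $Y,Y'$ be independent and identically distributed in $[0,1]$, with mean $\mu$ and variance $s^2$. Set
$$
\xi=-\ln\frac{e^{-Y}+e^{-Y'}}2-\mu=\frac{Y+Y'}2-\mu-\ln\cosh\frac{Y-Y'}2 .
$$
Since $\ln\cosh x\geq x^2/3$ for $|x|\leq1/2$, we have $\mathbb E\xi\leq-s^2/6$. Since $\xi+\mu$ lies between $Y$ and $Y'$, we have $|\xi|\leq1$ and $\mathbb E\xi^2\leq2s^2$. Using $e^x\leq1+x+x^2$ for $|x|\leq1$, we get
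$$
\mathbb Ee^{\xi/12}\leq1-s^2/72+2s^2/144=1.\tag{10}
$$

Now let $v_1,\dots,v_k$ be the chance nodes of the fixed path in layer $r$, in order of increasing depth. The two samples of $\sigma(v_1)$ affect neither the function $x\mapsto U(v_1x)$ nor the terms $U(v_j)-\nu_{v_j}U$ with $j\geq2$. By (10), integrating out these two samples bounds the first factor by $1$. Repeating this for $v_2,\dots,v_k$ proves the claim. ∎

## Appendix C. Stability within a Window

We prove Lemma 7. We use the following maximal inequality for martingale differences $\xi_b\in\mathbb R^m$:
$$
\mathbb E\max_{b_1\leq b_2}\Big\|\sum_{b=b_1}^{b_2}\xi_b\Big\|^2\lesssim\iota\sum_b\mathbb E\|\xi_b\|^2 .\tag{11}
$$
Indeed, for $p\geq2$, the 2-smoothness of the $\ell_p$ norm gives $\mathbb E\|\sum_b\xi_b\|_p^2\leq(p-1)\sum_b\mathbb E\|\xi_b\|_p^2$ (Pinelis, 1994). Take $p=\max\{2,\ln m\}\leq\iota$, so that $\|x\|\leq\|x\|_p\leq e\|x\|$, and apply Doob's inequality.

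**Step 1: drift and noise.** Fix $r<J$. Let $M_{r,b}$, $\overline M_{r,b}$ and $\Gamma_{r,b}$ be the quantities of Lemma 6 for update $(r,b)$, evaluated on the ghost path. They are zero outside $E_r$.

For $t\in I_{r,b}$, let $\Lambda^{r,b}\in\mathbb R^m$ be the vector of partial sums of $\ln(\pi_t/\pi_1)$ over the layer-$r$ decisions of the ghost path. It does not depend on $t$ within the block. We have $\Lambda^{r,1}=\Lambda^{r,2}=0$. For $2\leq b_1\leq b_2<L/2^r$, since $\gamma\geq0$,
$$
\|\Lambda^{r,b_2+1}-\Lambda^{r,b_1}\|\leq\Big\|\sum_{b=b_1}^{b_2}(M_{r,b}-\overline M_{r,b})\Big\|+\sum_{b=b_1}^{b_2}\Gamma_{r,b}+\sum_{b=b_1}^{b_2}\|\overline M_{r,b}\| .\tag{12}
$$

Let $\chi_{r,b}=\mathbb 1\{\|\Lambda^{r,b}\|\leq1\}$ and $\xi_{r,b}=\chi_{r,b}(M_{r,b}-\overline M_{r,b})$. For a fixed ghost path and $b\geq2$, the indicator $\chi_{r,b}$ is determined before $I_{r,b}$ begins. Hence $(\xi_{r,b})_{b\geq2}$ is a martingale difference sequence.

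When $\chi_{r,b}=1$, the likelihood of the layer-$r$ segment under $\pi_1$ is at most $e$ times its likelihood under the policy in force during $I_{r,b}$. We condition on the entry and on the past at the start of $I_{r,b}$, change measure, and apply parts (b), (c) and (d) of Lemma 6. With Lemma 5(iii), this gives
$$
\mathbf E\|\xi_{r,b}\|^2+\mathbf E[\chi_{r,b}\Gamma_{r,b}]\lesssim\eta^24^r\,\mathbf P(E_r)\lesssim\eta^2\,2^r\,n\iota,\tag{13}
$$
$$
\mathbf P\big(\chi_{r,b}\|\overline M_{r,b}\|>8\iota\eta2^r\big)\leq3e^{1-\iota}.\tag{14}
$$

Let $I$ be an interval that is a union of blocks of layer $r$. Define
$$
Z_r(I)=\max_{b_1\leq b_2}\Big\|\sum_{b=b_1}^{b_2}\xi_{r,b}\Big\|+\sum_b\chi_{r,b}\Gamma_{r,b},
$$
where all indices range over the updates whose blocks lie in $I$. There are at most $|I|/2^r$ of them. For $x,y\geq0$ we have $\min\{1,x+y\}^2\leq2x^2+2y$. Hence (11) and (13) give
$$
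\mathbf E\big[\min\{1,Z_r(I)\}^2\big]\lesssim\eta^2\iota^2\,n|I|\lesssim\frac{n|I|}{J^2L^2}.\tag{15}
$$

**Step 2: the event $\mathcal G$.** Let $\mathcal G$ be the event that, for all $r<J$ and all updates $(r,b)$,
$$
Z_r([L])\leq\frac1{2J}\qquad\text{and}\qquad\chi_{r,b}\|\overline M_{r,b}\|\leq8\iota\eta2^r .
$$
By Markov's inequality, (14) and (15),
$$
\mathbf P(\mathcal G^c)\lesssim J\Big(J^2\cdot\frac n{J^2L}+Le^{-\iota}\Big)\lesssim\frac{n\iota}L .
$$

On $\mathcal G$, we show by induction on $b$ that $\|\Lambda^{r,b}\|\leq1/J$. If this holds for all earlier blocks, then all earlier indicators $\chi$ equal $1$. Then (12) gives
$$
\|\Lambda^{r,b}\|\leq Z_r([L])+8\iota\eta L\leq\frac1{2J}+\frac1{2J}.
$$
Layer $J$ is never updated. Summing over $r<J$ therefore shows that $|\Lambda_t(z)|\leq1$ along the ghost path, for all $t\in[L]$.

**Step 3: short intervals.** Let $I$ be a union of three consecutive blocks of layer $r$, so that $|I|=3\cdot2^r$ and $r<J$. It is also a union of blocks of each layer $r'\leq r$. For $z\in\{\mathrm{in}_r,\mathrm{out}_r\}$, only these layers contribute to $\Lambda_t(z)$.

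On $\mathcal G$, all the indicators $\chi$ equal $1$, and $Z_{r'}(I)\leq Z_{r'}([L])\leq1$. For $t,t'\in I$, it follows from (12) that on $\mathcal G\cap E_r$,
$$
|\Lambda_t(z)-\Lambda_{t'}(z)|\leq\sum_{r'\leq r}\big(8\iota\eta|I|+Z_{r'}(I)\big)\leq\frac{|I|}{2L}+\sum_{r'\leq r}\min\{1,Z_{r'}(I)\}.
$$
The Cauchy–Schwarz inequality, Lemma 5(iii) and (15) now give
$$
\mathbf E\big[\mathbb 1_{\mathcal G\cap E_r}|\Lambda_t(z)-\Lambda_{t'}(z)|\big]\lesssim\frac{2^r}L\cdot\frac{n\iota}{2^r}+J\sqrt{\frac{n\iota}{2^r}}\sqrt{\frac{n2^r}{J^2L^2}}\lesssim\frac{n\iota}L .
$$
The map $x\mapsto e^{\min\{1,x\}}$ is $e$-Lipschitz and bounded by $e$. Together with the bound on $\mathbf P(\mathcal G^c)$, this proves (4). ∎

## Appendix D. Lower Bounds

With very large outcome spaces, a bound of this order follows from results on bandits with groups of experts (Chen et al., 2024). The construction below keeps the outcome space small, so that it fits inside an MDP. It uses a soft-covering argument in the style of Wyner (1975).

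**Proof of Theorem 3.** Set $N=\lfloor4T/n\rfloor$ and $\alpha=\min\{1,\sqrt{nd/(128T)}\}$. Then $N\leq T/2$ and $N\alpha^2\leq d/32$.

Let $\mathcal X=[d]\times\{\pm1\}$. For $\theta\in\{\pm1\}^d$, let $\nu^\theta(k,y)=(1+\alpha y\theta_k)/(2d)$. The learner chooses a source $i$ and a word $w$ from a code $\mathcal W\subseteq\{\pm1\}^d$. It then draws $(k,y)$ from source $i$ and loses $\mathbb 1\{w_k\neq y\}$. If this source has parameter $\theta$, the mean loss is
$$
\frac12-\frac\alpha2\cdot\frac{\langle w,\theta\rangle}d .
$$

*Choice of the code.* Let $Q_\theta$ be the law of $N$ independent draws from $\nu^\theta$. Let $Q$ and $Q_{\mathcal W}$ be its averages over the cube and over the code. The density of $Q_\theta$ with respect to the uniform law has second moment $(1+\alpha^2)^N\leq e^{d/32}$.

Let $\mathcal W$ be a list of $\lceil e^{d/16}\rceil$ independent uniform words. Then $Q_{\mathcal W}$ is an average of independent terms with mean $Q$, and the Cauchy–Schwarz inequality gives
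$$
\mathbb E\,\mathrm{TV}(Q_{\mathcal W},Q)\leq\tfrac12\sqrt{e^{d/32}/|\mathcal W|}\leq\tfrac12e^{-d/64}.
$$
Fix a code that satisfies this bound. Note that $\ln|\mathcal W|\leq d/8$.

Let $F$ be the set of $\theta$ such that $\langle w,\theta\rangle\leq d/2$ for all $w\in\mathcal W$. By Hoeffding's inequality, the complement of $F$ has uniform measure at most $|\mathcal W|e^{-d/8}\leq2e^{-d/16}$. With $Q_F$ the average of $Q_\theta$ over $F$, we obtain
$$
\mathrm{TV}(Q_{\mathcal W},Q_F)\leq\tfrac12e^{-d/64}+2e^{-d/16}\leq\tfrac14 .
$$

*Hiding a source.* Let $T_i$ be the number of draws from source $i$. Suppose first that all parameters are independent and uniform on $F$. Since $\sum_iT_i\leq T$ and $N+1>4T/n$, some source $i$ satisfies $\mathbb P(T_i>N)\leq1/4$.

Now draw the parameter of this source uniformly from $\mathcal W$ instead. The event $\{T_i\leq N\}$ is determined by the first $N$ draws of source $i$, the draws of the other sources, and the learner's randomness. It therefore still has probability at least $1/2$.

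The optimal mean loss is now $(1-\alpha)/2$, while every choice of another source has mean loss at least $1/2-\alpha/4$. Averaged over the parameters, the expected regret is at least
$$
\frac12\cdot\frac T2\cdot\frac\alpha4=\frac{\alpha T}{16}.
$$
Hence some choice of the parameters has at least this expected regret. ∎

**Lower bounds in Corollary 4.** In each embedding below, the learner first spells a word and then makes at most one informative draw. A trajectory that does not spell a codeword and reach a source gets loss $1$. Such an episode has regret at least $\alpha/4$, so the proof above applies unchanged.

*Probing.* Use $d=\lfloor p/2\rfloor$ deterministic items to spell $w$, through the subset of them that is probed. The remaining $n-d\geq n/2$ items are the sources, and probing one of them ends the episode.

*Stage-independent MDPs.* Let $d=\lfloor H/8\rfloor$, and let $S_0$ be a power of two in $(S/8,S/4]$. A chain of $d$ states, along which the actions spell $w$, leads to a deterministic binary tree with $S_0$ leaves. The $S_0A$ leaf–action pairs are the sources, and their outcomes are $2d$ absorbing states.

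*Stage-dependent MDPs.* Insert before the tree one state in which the learner may spend between $1$ and $\lfloor H/4\rfloor$ stages. This gives $S_0A\lfloor H/4\rfloor$ sources, and all other transitions are deterministic.

Both MDPs use at most $3d+2S_0\leq S$ states and at most $d+H/4+\log_2S\leq H$ stages. Theorem 3 then gives the three rates in the table. ∎
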